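# Estimation of the marginal expected shortfall beyond heavy tails

Claude

*Autonomous unpublished manuscript*

**Summary.** The marginal expected shortfall (MES) is the mean of a loss $X$ given that a related variable $Y$ exceeds its $(1-p)$th quantile. Cai, Einmahl, de Haan and Zhou obtained an asymptotically normal estimator for extreme $p$ when the extreme value index $\gamma$ of $X$ lies in $(0,\frac12)$. We construct one for every max-domain of attraction with $-\lambda<\gamma<1$. Here $\lambda\ge0$ is an exponent in a tail dependence condition that is weaker than theirs. Under their condition $\lambda>0$, so light and short tails are included. We assume independent observations, suitable tuning and a moment condition on the left tail. We also determine the minimax rate, up to logarithms, when $p$ is of order $1/n$, $\lambda>0$, $\gamma>\max(-\lambda,-\frac12)$, and $X$ is bounded below with a tail that approaches its limit at a power rate. For $\gamma\le-\lambda$, uniformly consistent estimation on the natural scale is impossible.

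*Keywords*: Asymptotic normality; Extreme values; Light and short tails; Minimax rate; Tail dependence

## 1. Introduction

Let $X$ be the loss of one component of a system and let $Y$ measure the stress on the whole system. With $Q_Y$ the quantile function of $Y$, the marginal expected shortfall (MES) at level $p$ is
$$\theta_p=E\{X\mid Y>Q_Y(1-p)\}.$$
The levels that matter in practice are of order $1/n$ or smaller, where $n$ is the sample size. Estimation therefore requires extrapolation.

Cai *et al.* (2015), hereafter CEHZ, average the $X$-values attached to the $k$ largest $Y$-values and multiply by a power of $k/(np)$. They prove asymptotic normality when the extreme value index $\gamma$ of $X$ lies in $(0,\frac12)$. The upper limit comes from the variance of the average and the lower limit from the multiplicative extrapolation. Exponential, gamma, normal, log-normal and bounded losses are thus excluded.

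The aim of this paper is to remove the assumption of a heavy tail and to find out how well the MES can then be estimated. A new difficulty arises from the occasions on which $Y$ is extreme and $X$ is much less so. For $\gamma>0$ they have a bounded influence on the standardized MES. For $\gamma\le0$ their influence is unbounded, so their small probabilities must be estimated accurately. We do this with a threshold that depends on the direction in the joint tail.

Our dependence condition contains an exponent $\lambda\ge0$ that describes how rare these occasions are. The main theorem gives asymptotic normality for $-\lambda<\gamma<1$, under conditions on the tuning sequences and on the left tail of $X$. It needs no second-order condition on $X$. In the setting of CEHZ it also removes one of their two restrictions on $k$, which gives a polynomially faster rate in their own examples. Lower bounds show that the limit $-\lambda$ cannot be improved. For $\gamma>-\frac12$ and $p$ of order $1/n$, they also show that our rate exponent is optimal over the classes defined in Section 2.3.

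The theory of CEHZ has been extended to covariates (Goegebeur *et al.*, 2021), time series (Davison *et al.*, 2023) and asymptotic independence (Cai and Musta, 2020). Padoan *et al.* (2023) do not require $\gamma<\frac12$, but they take $Y$ to be the sum of a regularly varying vector that contains $X$. All these papers assume $\gamma>0$.

The closest results for $\gamma\le0$ that we know of are the following. Cai *et al.* (2017) treat the logarithm of a heavy-tailed variable, which is a particular case of $\gamma=0$. Goegebeur *et al.* (2024) estimate marginal excess moments for Weibull-type tails. These moments involve only values of $X$ above its own extreme quantile, so the difficulty above does not occur. Daouia *et al.* (2025) study the expected shortfall, i.e. the case $X=Y$, in a general domain of attraction.

Several of our tools are borrowed. CEHZ proposed a rank-based plug-in estimator with a constant threshold in their simulation study, without limit theory. Using homogeneity to move a tail set into the range of the data goes back at least to de Haan and Sinha (1999). That integration removes the need for a smooth tail dependence function was exploited by Einmahl *et al.* (2012) and Bücher *et al.* (2014). Our marginal expansion follows the one for extreme quantiles in de Haan and Ferreira (2006), section 4.3. The lower bounds are in the tradition of Hall and Welsh (1984) and Drees and Huang (1998).

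Section 2 contains the estimator, its asymptotic normality and the optimal rates. Section 3 gives examples. The proofs are in Appendix A.

## 2. Main results

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, whose marginal distribution functions $F_1$ and $F_2$ are continuous. Let $U_1=\{1/(1-F_1)\}^{\leftarrow}$, where '$\leftarrow$' is the left continuous inverse. Put $\xi=1-F_1(X)$ and $\eta=1-F_2(Y)$, and let $C$ be the distribution function of $(\xi,\eta)$. Then $\theta_p=E(X\mid\eta<p)$. We assume that
$$R(x,y)=\lim_{t\to\infty}t\,C(x/t,y/t)\tag{1}$$
exists for $x,y\ge0$, and we set $R(x,\infty)=R(\infty,x)=x$. The function $R$ is non-decreasing, concave, homogeneous of order 1 and at most $\min(x,y)$; see de Haan and Ferreira (2006), section 6.1.5.

Write $G(x)=R(x,1)$ and $D_\gamma(x)=(x^\gamma-1)/\gamma$, with $D_0=\log$. Also write $\gamma_+=\max(\gamma,0)$ and $\gamma_-=\min(\gamma,0)$. Our conditions carry primes to distinguish them from conditions (a)–(f) of CEHZ.

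**(a′)** There exist $\nu>0$, $\beta\in[0,1]$, $\lambda\in[0,\nu]$ and $K$ such that, for $u,v\in(0,1]$,
$$|C(u,v)-R(u,v)|\le Kv^{1+\nu}\omega(u/v),\qquad \omega(x)=\begin{cases}x^\beta,&x\le1,\\ x^{\nu-\lambda},&x>1.\end{cases}$$

**(b′)** There exist $\gamma\in\mathbb R$, $t_0\ge1$, a positive measurable function $\sigma$, and a positive, non-increasing, regularly varying function $A$ with $A(t)\to0$ such that, for $t>t_0$ and $1\le x\le2$,
$$\left|\frac{U_1(tx)-U_1(t)}{\sigma(t)}-D_\gamma(x)\right|+\left|\log\frac{\sigma(tx)}{x^\gamma\sigma(t)}\right|\le A(t).$$

It suffices to check (a′) for small $v$, since its left-hand side is at most $\min(u,v)\le v\,\omega(u/v)$. Hence condition (a) of CEHZ implies (a′) with $\nu=\lambda=-\tau$ and with their $\beta$ replaced by $\min(\beta,1)$. We do not require their inequality $\beta>\gamma$. The meaning of $\lambda$ is seen by taking $u=1$:
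$$1-G(x)\le Kx^{-\lambda},\qquad x\ge1.\tag{2}$$

Condition (b′) holds for *every* $F_1$ in the max-domain of attraction with index $\gamma$. Indeed, for the usual scale function $\sigma$, the left-hand side tends to 0 uniformly in $x\in[1,2]$. It is thus eventually below a positive, non-increasing function $f$ on $[1,\infty)$ that tends to 0. We may then take the slowly varying function $A(t)=(\log t)^{-1}\int_1^t f(s)s^{-1}ds$. Under condition (b) of CEHZ we may take $\sigma=\gamma U_1$ and $A$ of the order of their $|A_1|$.

### 2.1. $X$ bounded below

In this section $X$ is bounded below. Define
$$H(x)=G(x)-I(x>1),\qquad m(\gamma)=\int_0^\infty H(x)x^{-\gamma-1}dx .$$
By inequality (2), the integral converges for $-\lambda<\gamma<1$. Put
$$\zeta_0=\min\{\nu,\ \gamma+\lambda,\ \nu(1-\gamma)/(1-\beta)\},$$
where the last term is infinite if $\beta=1$.

**Proposition 1.** Suppose that conditions (a′) and (b′) hold with $-\lambda<\gamma<1$. For every $\zeta\in(0,\zeta_0)$, as $p\downarrow0$,
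$$\frac{\theta_p-U_1(1/p)}{\sigma(1/p)}=m(\gamma)+O\{p^\zeta+A(1/p)\}.$$

We estimate the marginal quantities and $m$ separately. Let $k_1\to\infty$ be integers with $k_1/n\to0$, and let $(\hat\gamma,\hat\sigma,\hat\mu)$ estimate $(\gamma,\sigma_n,\mu_n)$, where $\sigma_n=\sigma(n/k_1)$ and $\mu_n=U_1(n/k_1)$. One choice that works for all $\gamma$ is that of Pickands (1975). With the order statistics $Q_j=X_{n-jk_1+1,n}$, it is
$$\hat\gamma=\log_2\frac{Q_1-Q_2}{Q_2-Q_4},\qquad \hat\sigma=\frac{Q_2-Q_1}{D_{\hat\gamma}(1/2)},\qquad\hat\mu=Q_1.\tag{3}$$

By homogeneity, $G(x)=R(xw,w)/w$ for every $w>0$, so we may use a different $w$ for each $x$. For $a,b>0$ put
$$g(x)=\min(x^a,x^{-b}),\qquad h(x)=\min(x,x^{-\lambda}),\qquad w(x)=g(x)/h(x).$$
Let $k\ge1$ be real and let $\mathrm{rk}$ denote the rank counted from the top. For $x\in I_n=[k^{-1/a},k^{1/b}]$ define
$$\hat H(x)=\frac1{kw(x)}\sum_{i=1}^n\big[I\{\mathrm{rk}(X_i)\le kxw(x)\}-I(x>1)\big]\,I\{\mathrm{rk}(Y_i)\le kw(x)\},$$
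and put $\hat H=0$ outside $I_n$. With $\hat m(\gamma')=\int_0^\infty\hat H(x)x^{-\gamma'-1}dx$ and $d_n=k_1/(np)$, our estimator is
$$\hat\theta_p=\hat\mu+\hat\sigma\big\{D_{\hat\gamma}(d_n)+d_n^{\hat\gamma}\,\hat m(\hat\gamma)\big\}.\tag{4}$$

The conditions on the tuning are as follows.

**(c′)** $\sqrt{k_1}\,A(n/k_1)\to0$, and there is a square integrable function $\phi:(0,\infty)\to\mathbb R^3$ with bounded support such that
$$Z_n:=\sqrt{k_1}\Big(\hat\gamma-\gamma,\ \frac{\hat\sigma}{\sigma_n}-1,\ \frac{\hat\mu-\mu_n}{\sigma_n}\Big)=\frac1{\sqrt{k_1}}\sum_{i=1}^n\Big\{\phi\Big(\frac{n\xi_i}{k_1}\Big)-E\phi\Big(\frac{n\xi_i}{k_1}\Big)\Big\}+o_P(1).$$

**(d′)** $a<2(1-\gamma)$, $b<2(\gamma+\lambda)$, $k\to\infty$ and $k=o(n^\alpha)$, where
$$\alpha=\min\Big\{\frac{a\nu}{\nu+1-\beta},\ \frac{2\nu}{2\nu+1},\ \frac b{1+\lambda}\Big\}.$$

For the estimators (3), the expansion in (c′) follows from $\sqrt{k_1}A(n/k_1)\to0$. If $\gamma>0$ and $\sigma=\gamma U_1$, the same is true for the Hill (1975) estimator $\hat\gamma$ with $\hat\mu=X_{n-k_1,n}$ and $\hat\sigma=\hat\gamma\hat\mu$. Both facts are checked in Appendix A.4.

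Let $W_R$ be the continuous, centred Gaussian process on $[0,\infty]^2\setminus\{(\infty,\infty)\}$ with covariance $R(x_1\wedge x_2,y_1\wedge y_2)$. The concave function $G$ is differentiable outside a countable set. At its points of differentiability define, with $w=w(x)$,
$$B(x)=w^{-1}\big[W_R(xw,w)-G'(x)W_R(xw,\infty)-\{G(x)-xG'(x)\}W_R(\infty,w)\big].\tag{5}$$
Let $(\Gamma_1,\Gamma_2,\Gamma_3)$ be centred normal with covariance matrix $\int\phi\phi^{\mathsf T}$ and independent of $W_R$. Set
$$\Theta=\int_0^\infty B(x)x^{-\gamma-1}dx,\qquad\Gamma=\{1+\gamma_+m(\gamma)\}\Gamma_1-\gamma_-\Gamma_2+\gamma_-^2\Gamma_3 .$$
Finally put
$$q_n=d_n^{-\gamma}\int_1^{d_n}s^{\gamma-1}\log s\,ds,\qquad T_n=\min\big(\sqrt k,\ \sqrt{k_1}/q_n\big).$$
As $d_n\to\infty$, $q_n$ is asymptotic to $\gamma^{-1}\log d_n$, $\frac12\log^2d_n$ or $\gamma^{-2}d_n^{-\gamma}$ for $\gamma>0$, $\gamma=0$ or $\gamma<0$ respectively.

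**Theorem 1.** Suppose that $X$ is bounded below and that conditions (a′)–(d′) hold with $-\lambda<\gamma<1$. Assume that $\log(d_n)/\sqrt{k_1}\to0$ and that $r=\lim q_n\sqrt{k/k_1}\in[0,\infty]$ exists. Assume also that
$$d_n\to\infty\quad\text{and}\quad T_np^\zeta\to0\ \text{ for some }\zeta\in(0,\zeta_0),\tag{6}$$
which always holds if $p=O(1/n)$. Then $\Theta$ and $\Gamma$ are independent centred normal variables, and
$$T_n\,\frac{\hat\theta_p-\theta_p}{\sigma(1/p)}\xrightarrow{d}\begin{cases}\Theta+r\Gamma,&r\le1,\\ \Theta/r+\Gamma,&r>1.\end{cases}$$

*Remark 1.* If $\gamma>0$ and $R(1,1)>0$, then $\theta_p/\sigma(1/p)\to1/\gamma+m(\gamma)=\int_0^\infty G(x)x^{-\gamma-1}dx>0$. Theorem 1 is then a statement about $\hat\theta_p/\theta_p-1$, as in CEHZ, although for a different estimator and with $d_n\to\infty$. Consider
$$a^*=\frac{2(\nu+1-\beta)}{2\nu+1},\qquad b^*=\frac{2\nu(1+\lambda)}{2\nu+1},\tag{7}$$
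for which the three terms in $\alpha$ are equal. These values are allowed in (d′) exactly when
$$\underline\gamma:=\frac{\nu-\lambda(\nu+1)}{2\nu+1}<\gamma<\frac{\nu+\beta}{2\nu+1}=:\overline\gamma .$$
This holds under the assumptions of CEHZ, where $\lambda=\nu$ and $0<\gamma<\min(\beta,\frac12)$. The only bound on $k$ in (d′) is then $k=o(n^{2\nu/(2\nu+1)})$. Their second bound on the exponent of $k$, namely $2\gamma\rho_1/(2\gamma\rho_1+\rho_1-1)$, has disappeared.

*Remark 2.* For both marginal estimators above, $\mathrm{var}(\Gamma)>0$ if $R(1,1)>0$. The variable $\Theta$ vanishes under complete dependence. It is non-degenerate if the measure generated by $R$ has a positive continuous density $f$ on some open set. To see this, note that by homogeneity the set can be taken to be a disc centred at a point $(xw(x),w(x))$. Let $\Pi\ge0$ be smooth, compactly supported in the disc and positive at its centre. Then $\int f^{-1}\partial_1\partial_2\Pi\,dW_R$ has covariance $\Pi(xw,w)/w$ with $B(x)$, and hence positive covariance with $\Theta$.

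### 2.2. $X$ real

We now allow $X$ to be unbounded below. The estimator (4) is unchanged, and we add two conditions.

**(e′)** $E|\min(X,0)|^{1/\gamma_0}<\infty$ for some $\gamma_0\in(0,1)$.

**(f′)** $T_n\,p^{\lambda-(1+\lambda)\gamma_0}/\sigma(1/p)\to0$.

**Theorem 2.** Theorem 1 remains true if the lower bound on $X$ is replaced by conditions (e′) and (f′).

In the setting of CEHZ, their conditions (e) and (f) imply ours with $\gamma_0=\gamma$. If $\min(X,0)$ has all moments, then (f′) follows from condition (6) by taking $\gamma_0$ small, because $\sigma$ is regularly varying with index $\gamma$.

### 2.3. Optimal rates

Fix $\nu$, $\beta$ and $\lambda>0$ as in (a′), and fix $\gamma<1$, $\rho<0$ and $K$. Let $\mathcal F$ be the class of distributions that satisfy (a′), and that satisfy (b′) with $t_0=1$, $A(t)=Kt^\rho$ and $\sigma(t)=\sigma_0t^\gamma$ for some $\sigma_0>0$. In this class $X$ is bounded below. Put
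$$\kappa=\min\Big\{\frac{\gamma+\lambda}{1+\lambda},\ \frac{\nu}{2\nu+1},\ \frac{\nu(1-\gamma)}{\nu+1-\beta}\Big\},\qquad\kappa_1=\frac{-\rho(1+2\gamma_-)}{1-2\rho}.$$
The first term of $\kappa$ is the smallest for $\gamma\le\underline\gamma$, the second for $\underline\gamma\le\gamma\le\overline\gamma$, and the third for $\gamma\ge\overline\gamma$.

**Theorem 3.** Let $K$ be sufficiently large, and let $np$ be bounded away from 0 and $\infty$.

(i) There is $c>0$ such that, for large $n$ and every estimator $\tilde\theta$,
$$\sup_{F\in\mathcal F}P_F\big\{|\tilde\theta-\theta_p|\ge c\,\sigma(1/p)\,n^{-\kappa}\big\}\ge\tfrac14 .$$
If $\gamma>-\frac12$, the same holds with $\kappa_1$ in place of $\kappa$.

(ii) Let $\gamma>\max(-\lambda,-\frac12)$. Use the estimators (3), the exponents (7), $k=n^{2\nu/(2\nu+1)}$ and $k_1=\lfloor n^{-2\rho/(1-2\rho)}\rfloor$. Then, uniformly over $\mathcal F$,
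$$(\hat\theta_p-\theta_p)/\sigma(1/p)=O_P\big(\ell_nn^{-\kappa}+\ell_n'n^{-\kappa_1}\big).$$
Here $\ell_n=\log n$ if $\gamma\in\{\underline\gamma,\overline\gamma\}$ and $\ell_n=1$ otherwise. The factor $\ell'_n$ is $1$, $\log^2n$ or $\log n$ for $\gamma<0$, $\gamma=0$ or $\gamma>0$ respectively.

*Remark 3.* In the range of part (ii) the minimax exponent is $\min(\kappa,\kappa_1)$. For negative $\gamma\ne\underline\gamma$ in that range, the two bounds agree up to a constant. The supremum of $\alpha/2$ over the values of $a$ and $b$ allowed in (d′) is $\kappa$. Hence theorem 1 gives normal limits with rate exponents arbitrarily close to the optimal one. For $\gamma\le-\lambda$ we have $\kappa\le0$, so no estimator is uniformly consistent on the scale $\sigma(1/p)$.

*Remark 4.* As in CEHZ, the admissible tuning depends on the unknown parameters. We do not study data-driven tuning or finite sample performance. For $\gamma\le-\frac12$ and $p=O(1/n)$, theorem 1 still applies if $\gamma>-\lambda$, but $T_n$ stays bounded, as it does for extreme quantiles.

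## 3. Examples

(a) *The distributions of CEHZ.* For their first transformed Cauchy distribution they report $\gamma=\frac25$, $\tau=-1$, $\beta=2$ and $\rho_1=-2$. With $p=1/n$, their theorem gives rates $n^s$ with $s<4/23$, whereas theorem 1 allows every $s<1/3$. For their Student $t_3$-distribution they report $\gamma=\frac13$, $\tau=-\frac13$, $\beta=\frac43$ and $\rho_1=-\frac23$. The bound on $s$ rises from $2/19$ to $1/5$.

(b) *Clayton dependence.* Let $C(u,v)=(u^{-\vartheta}+v^{-\vartheta}-1)^{-1/\vartheta}$ with $\vartheta>0$. Then $R=(u^{-\vartheta}+v^{-\vartheta})^{-1/\vartheta}$ and $C=R(1-R^\vartheta)^{-1/\vartheta}$, with $R^\vartheta\le\frac12$. So (a′) holds with $\nu=\lambda=\vartheta$ and $\beta=1$. Our range is $-\vartheta<\gamma<1$, which is exactly the range in which $m(\gamma)$ is finite.

In particular, exponential, gamma, normal and log-normal losses are covered. For a normal loss, $A(t)$ is of order $1/\log t$, so $k_1=o(\log^2n)$. For the class $\mathcal F$ with $\nu=\lambda=\frac13$, $\beta=1$ and $\rho=-1$, the minimax exponent on $(-\frac13,1)$ is
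$$\min\{(1+3\gamma)/4,\ 1/5,\ 1-\gamma\},$$
with changes of regime at $\gamma=-1/15$ and $\gamma=4/5$.

(c) *Partial contagion.* Let $C(u,v)=\pi\min(u,v)+(1-\pi)uv$ with $0<\pi<1$. Condition (a) of CEHZ fails, because $G(x)\to\pi<1$ as $x\to\infty$. Condition (a′) holds with $\nu=\beta=1$ and $\lambda=0$, so our range is $0<\gamma<1$.

## Appendix A: Proofs

The letter $c$ denotes positive constants that do not depend on $n$, $p$ or $x$. We use the fact that $X=U_1(1/\xi)$ almost surely. We begin with two deterministic lemmas.

**Lemma 1.** Under (a′), $|H(x)|\le ch(x)$, and $0\le xG'(x)\le ch(x)$ wherever $G'$ exists. Moreover $|C(xv,v)/v-I(x>1)|\le ch(x)$ whenever $v,xv\in(0,1]$.

*Proof.* For $x\le1$ use $xG'(x)\le G(x)\le x$ and $C(xv,v)\le xv$. For $x>1$ the first bound is inequality (2). The second follows from it, since concavity gives $xG'(x)\le2\{1-G(x/2)\}$. The third follows from the first and (a′), since $v^\nu\omega(x)=(xv)^\nu h(x)$. □

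**Lemma 2.** Assume (b′) and let $J=\lfloor|\log_2x|\rfloor$. If $x\ge1$, let $t>t_0$, put $\varepsilon_j=A(t)$ and take the upper sign below. If $x<1$, let $tx>2t_0$, put $\varepsilon_j=A(2^{-j-1}t)$ and take the lower sign. Then
$$\Big|\frac{U_1(tx)-U_1(t)}{\sigma(t)}-D_\gamma(x)\Big|\le c\sum_{j=0}^J(j+1)\varepsilon_j\,e^{(j+1)\varepsilon_j}\,2^{\pm j\gamma}.$$
For $x\ge1$ we also have $|\log[\sigma(tx)/\{x^\gamma\sigma(t)\}]|\le(J+1)A(t)$.

*Proof.* Cut the interval between $t$ and $tx$ at the points $2^{\pm j}t$ into pieces $[l_j,l_j']$, $j=0,\dots,J$, numbered from $t$. Repeated use of (b′) gives the last assertion, and also
$$|\log\{\sigma(l_j)/\sigma(t)\}-\gamma\log(l_j/t)|\le(j+1)\varepsilon_j.$$
The increment of $U_1$ over piece $j$ is $\sigma(l_j)\{D_\gamma(l_j'/l_j)+e_j\}$ with $|e_j|\le\varepsilon_j$. The increment of $D_\gamma(\cdot/t)$ is $(l_j/t)^\gamma D_\gamma(l'_j/l_j)$. Divide the first by $\sigma(t)$, subtract the second and sum over $j$. □

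### A.1. Proof of proposition 1

Choose $\delta>0$ with $\gamma+\delta<1$ and $\zeta+2\delta<\gamma+\lambda$. Choose $t_1>2t_0$ with $A(t_1/2)\le\delta/2$, and let $p<1/t_1$. Write $P_p$ and $E_p$ for probability and expectation given $\eta<p$. Put
$$S=\frac{\min(\xi,1/t_1)}p,\qquad X'=U_1\Big(\frac1{pS}\Big)=\max\{X,U_1(t_1)\},\qquad\Delta=\frac{X'-U_1(1/p)}{\sigma(1/p)}-D_\gamma(1/S).$$
Then
$$\frac{\theta_p-U_1(1/p)}{\sigma(1/p)}=E_pD_\gamma(1/S)+E_p\Delta-\frac{E_p(X'-X)}{\sigma(1/p)}.\tag{8}$$

For the first term we use the identity
$$D_\gamma(1/s)=\int_0^\infty\{I(s\le x)-I(x>1)\}x^{-\gamma-1}dx.\tag{9}$$
It gives $E_pD_\gamma(1/S)=\int H_p(x)x^{-\gamma-1}dx$, where $H_p(x)=P_p(S\le x)-I(x>1)$. For $x<1/(pt_1)$ we have $P_p(S\le x)=C(px,p)/p$. For the remaining $x$ we have $H_p(x)=0$ and $h(x)\le cp^\nu\omega(x)$. Thus (a′) and lemma 1 give, for all $x$,
$$|H_p-H|\le c\min(h,p^\nu\omega)\le cp^\zeta h^{1-\zeta/\nu}\omega^{\zeta/\nu}.$$
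The function $h^{1-\zeta/\nu}\omega^{\zeta/\nu}$ equals $x^{1-(1-\beta)\zeta/\nu}$ for $x\le1$ and $x^{\zeta-\lambda}$ for $x>1$. It is integrable against $x^{-\gamma-1}$ because $\zeta<\zeta_0$. So the first term is $m(\gamma)+O(p^\zeta)$.

For the second term, lemma 1 gives $P_p(S\le2^{-j})\le2^{-j}$ and $P_p(S\ge2^j)\le c2^{-j\lambda}$. Apply lemma 2 with $t=1/p$ and $x=1/S$. Every $\varepsilon_j$ that occurs is at most $\delta/2$, so $(j+1)e^{(j+1)\varepsilon_j}\le c2^{j\delta}$. Taking expectations term by term,
$$E_p|\Delta|\le cA(1/p)\sum_{j\ge0}2^{j(\gamma+\delta-1)}+c\sum_{j\ge0:\ 2^j\le1/(pt_1)}A(2^{-j-1}/p)\,2^{j(\delta-\gamma-\lambda)}.$$
In the second sum,
$$A(2^{-j-1}/p)\le c\{A(1/p)+p^\zeta\}2^{j(\zeta+\delta)}.$$
If the index of $A$ is at least $-\zeta$, this follows from Potter's bound (de Haan and Ferreira (2006), proposition B.1.9). Otherwise it follows from $A(t)\le ct^{-\zeta}$. Hence $E_p|\Delta|=O\{A(1/p)+p^\zeta\}$.

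Finally, $X'-X$ is bounded and vanishes unless $\xi>1/t_1$. By lemma 1,
$$P(\xi>1/t_1,\ \eta<p)\le cp^{1+\lambda}.\tag{10}$$
Lemma 2 gives $1/\sigma(1/p)\le cp^{\gamma-\delta}$. So the third term is $O(p^{\gamma+\lambda-\delta})=O(p^\zeta)$. □

We turn to theorem 1. The main step is a bound for $\hat H(x)-H(x)$ that holds in all directions $x$, including those in which only a few observations are used. A pointwise expansion can then be integrated over $x$. Put
$$N=N(x)=kg(x),\qquad v=\frac{kw(x)}n=\frac N{nh(x)},\qquad u=xv.$$
Note that $I_n=\{x:N(x)\ge1\}$, and that $nu\ge N$ and $nv\ge N$.

For $L\ge1$, let $\Omega_L$ be the event that all the ratios $n\xi_{j,n}/j$ and $n\eta_{j,n}/j$, $j=1,\dots,n$, lie in $[1/L,L]$. Then $\inf_nP(\Omega_L)\to1$ as $L\to\infty$. This follows from the strong law of large numbers, on writing uniform order statistics as ratios of partial sums of exponential variables.

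**Lemma 3.** Assume (a′), and let $a,b>0$ and $1\le k\le n^\alpha$.

(i) On $I_n$ we have $u\le1$, $v\le1$ and $v^\nu\omega(x)\le h(x)/\sqrt N$. For the exponents (7) and $k=n^\alpha$, the last relation is an equality.

(ii) There is a constant $c$, depending only on $L$ and the constants in (a′), such that for all $x,z>0$
$$P\big\{\Omega_L,\ |\hat H(x)-H(x)|>zh(x)/\sqrt N\big\}\le c/z^2 .$$

### A.2. Proof of lemma 3

(i) The functions $u$, $v$ and $v^\nu\omega\sqrt N/h$ are multiples of powers of $x$ on each side of 1. It therefore suffices to consider the points $k^{-1/a}$, $1$ and $k^{1/b}$. There $\max(u,v)$ equals $k^{1/a}/n$, $k/n$ and $k^{(1+\lambda)/b}/n$ respectively, and the third function equals
$$n^{-\nu}k^{(\nu+1-\beta)/a},\qquad n^{-\nu}k^{\nu+1/2},\qquad n^{-\nu}k^{\nu(1+\lambda)/b}.$$
All six numbers are at most 1. The last three equal 1 in the stated special case.

(ii) Outside $I_n$ we have $\hat H=0$ and $|H|\le ch\le ch/\sqrt N$, which suffices. Let $x\in I_n$, and put $\hat u=\xi_{\lfloor nu\rfloor,n}$, $\hat v=\eta_{\lfloor nv\rfloor,n}$ and
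$$V_n(s,t)=\frac1n\sum_{i=1}^n\{I(\xi_i\le s)-I(x>1)\}I(\eta_i\le t),\qquad V=EV_n.$$
Then $\hat H(x)=V_n(\hat u,\hat v)/v$ almost surely. For $z\ge1$ let $\ell=\min\{z/\sqrt N,\log(2L)\}$, and define the rectangle
$$\mathcal Q=\{(s,t)\in(0,1]^2:\ |\log(s/u)|\le\ell,\ |\log(t/v)|\le\ell\}.$$

The mean and variance of the beta distribution give $E(\hat u/u-1)^2\le5/(nu)\le5/N$. On $\Omega_L$ we have $1/(2L)\le\hat u/u\le L$, and hence $|\log(\hat u/u)|\le2L|\hat u/u-1|$. The same holds for $\hat v$. By Markov's inequality,
$$P\{\Omega_L,\ (\hat u,\hat v)\notin\mathcal Q\}\le c/z^2.\tag{11}$$

For $(s,t)\in\mathcal Q$ write
$$V(s,t)-vH(x)=(C-R)(s,t)+t\{G(s/t)-G(x)\}+(t-v)H(x).$$
Between $x$ and $s/t$, the functions $h$ and $\omega$ change by a bounded factor. So (a′), lemma 1 and part (i) yield
$$|V(s,t)-vH(x)|\le cv\,h(x)(N^{-1/2}+\ell)\le cz\,v\,h(x)/\sqrt N.\tag{12}$$
Since $\ell\le\log(2L)$, the first inequality also shows that $|V(s,t)|\le cvh(x)$. The variable $n|V_n(s,t)|$ is binomial and $V_n$ has a fixed sign. Therefore
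$$\mathrm{var}\{V_n(s,t)\}\le cvh(x)/n=c\{vh(x)\}^2/N.$$

By Chebyshev's inequality and bound (12), with probability at least $1-c/z^2$ we have $|V_n-vH(x)|\le cz\,vh(x)/\sqrt N$ at the four corners of $\mathcal Q$. The function $V_n$ is monotone in each argument, so this bound then holds on all of $\mathcal Q$. Combine this with inequality (11) and rescale $z$. Small values of $z$ are covered by enlarging $c$. □

Integrating the bound in lemma 3(ii) gives, for $s=1$ and $s=\frac32$,
$$E\{|\hat H(x)-H(x)|^s;\ \Omega_L\}\le c\{h(x)/\sqrt{N(x)}\}^s.\tag{13}$$
In particular $E\{|\hat H(x)|;\Omega_L\}\le ch(x)$ for all $x$. If $-\lambda<\gamma<1$, it follows that the derivative of $\hat m$ is $O_P(1)$, uniformly on a neighbourhood of $\gamma$. Hence, if $Z_n=O_P(1)$,
$$\hat m(\hat\gamma)=\hat m(\gamma)+O_P(k_1^{-1/2}).\tag{14}$$

**Proposition 2.** Under (a′) and (d′), $\Theta$ is a well-defined centred normal variable and $\sqrt k\{\hat m(\gamma)-m(\gamma)\}\xrightarrow d\Theta$. If also (c′) holds and $k/k_1\to0$, then this convergence is joint with $Z_n\xrightarrow d(\Gamma_1,\Gamma_2,\Gamma_3)$, and the two limits are independent.

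### A.3. Proof of proposition 2

Let $C_n$ be the empirical distribution function of the pairs $(\xi_i,\eta_i)$, and put
$$W_n(s,t)=(n/\sqrt k)(C_n-C)(ks/n,kt/n).$$
We use the following known result (Einmahl *et al.* (2006), proposition 3.1; CEHZ, lemma 1). Under condition (1), if $k\to\infty$ and $k/n\to0$, then $W_n$, $W_n(\cdot,\infty)$ and $W_n(\infty,\cdot)$ converge jointly in distribution, uniformly on bounded sets, to the corresponding parts of $W_R$. Define $B_n$ by formula (5) with $W_n$ in place of $W_R$.

Fix a point $x$ at which $G$ is differentiable. Put $(s,t)=(xw(x),w(x))$ and $(\hat s,\hat t)=(n/k)(\hat u,\hat v)$. Then $\hat s\to s$ in probability, and $nC_n(\hat u,\infty)=\lfloor ks\rfloor$. Consequently
$$\sqrt k(\hat s-s)=-W_n(\hat s,\infty)+O(k^{-1/2})=-W_n(s,\infty)+o_P(1),\tag{15}$$
and similarly for $\hat t$. By (a′),
$$t\{\hat H(x)+I(x>1)\}=R(\hat s,\hat t)+k^{-1/2}W_n(\hat s,\hat t)+O_P\{(k/n)^\nu+1/k\}.$$
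The remainder is $o_P(k^{-1/2})$ by (d′). The function $R(s,t)=tG(s/t)$ is differentiable at $(s,t)$, with partial derivatives $G'(x)$ and $G(x)-xG'(x)$. Thus
$$\sqrt k\{\hat H(x)-H(x)\}-B_n(x)\xrightarrow P0.\tag{16}$$

It follows that $B(x)$ is the weak limit of $\sqrt k\{\hat H(x)-H(x)\}$. Lemma 3(ii), with $L$ and $z$ large, shows that the median of $|B(x)|$ is at most $ch(x)/\sqrt{g(x)}$. Since $B(x)$ is centred normal, a bound of the same form holds for its standard deviation. The restrictions on $a$ and $b$ in (d′) say precisely that
$$\int_0^\infty h(x)g(x)^{-1/2}x^{-\gamma-1}dx<\infty.\tag{17}$$
So $\Theta$ exists and is the $L^2$-limit, as $M\to\infty$, of the normal variables $\Theta_M=\int_{1/M}^MB(x)x^{-\gamma-1}dx$.

Define $\Theta_{n,M}$ in the same way from $B_n$. By continuous mapping, $\Theta_{n,M}\xrightarrow d\Theta_M$. On $[1/M,M]$ the variances of $B_n(x)$ are bounded. By inequality (13), the left-hand side of (16), multiplied by $I(\Omega_L)$, is bounded in $L^{3/2}$ uniformly in $n$ and $x\in[1/M,M]$. It therefore tends to 0 in $L^1$, and so does its integral over $[1/M,M]$.

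Outside $[1/M,M]$, inequality (13) bounds the expected absolute contribution to $\sqrt k\{\hat m(\gamma)-m(\gamma)\}$ on $\Omega_L$ by $c$ times the corresponding part of the integral (17). Letting $n$, $M$ and $L$ tend to infinity in that order gives, for every $\varepsilon>0$,
$$\lim_{M\to\infty}\limsup_{n\to\infty}P\big[|\sqrt k\{\hat m(\gamma)-m(\gamma)\}-\Theta_{n,M}|>\varepsilon\big]=0.\tag{18}$$
This proves the first assertion.

By (18), it suffices to prove the second assertion for $\Theta_{n,M}$. We can write $\Theta_{n,M}=k^{-1/2}\sum_i(\psi_i-E\psi_i)$. Here $\psi_i$ is a function of $(\xi_i,\eta_i)$ that is bounded uniformly in $n$ and is non-zero with probability $O(k/n)$. Its normalized sum has variance tending to $\mathrm{var}(\Theta_M)$, because the covariances of $W_n$ converge boundedly. This sum and the sum in (c′) both satisfy Lindeberg's condition, the latter because $\phi$ is square integrable.

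Put $\phi_i=\phi(n\xi_i/k_1)$. For any $z>0$, splitting at $|\phi_i|=z$ and using the Cauchy–Schwarz inequality gives
$$\frac n{\sqrt{kk_1}}E|\psi_i\phi_i|\le cz\sqrt{k/k_1}+c\Big\{\int|\phi|^2I(|\phi|>z)\Big\}^{1/2}.$$
The product of the means contributes $O(\sqrt{kk_1}/n)$. So the covariance of the two sums tends to 0, and the multivariate central limit theorem completes the proof. □

### A.4. Verification of condition (c′)

Write $A_n=A(n/k_1)$. By lemma 2 and the regular variation of $A$, for $j=1,2,4$,
$$(Q_j-\mu_n)/\sigma_n=D_\gamma\{k_1/(n\xi_{jk_1,n})\}+O_P(A_n).\tag{19}$$
Put $E_n(s)=k_1^{-1}\sum_iI(n\xi_i/k_1\le s)$. Relation (15), with $k_1$ in place of $k$, reads
$$n\xi_{jk_1,n}/k_1-j=j-E_n(j)+o_P(k_1^{-1/2}).$$
Formulae (3) are location and scale equivariant. They form the smooth inverse of the smooth map $(\gamma,\sigma,\mu)\mapsto\{\mu+\sigma D_\gamma(1/j)\}_{j=1,2,4}$. If $\sqrt{k_1}A_n\to0$, the delta method gives (c′), with $\phi$ an invertible linear image of $\{I(s\le j)\}_{j=1,2,4}$. If only $\sqrt{k_1}A_n=O(1)$, it gives $Z_n=O_P(1)$.

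For the Hill estimator, let $\sigma=\gamma U_1$ and $e_n=n\xi_{k_1+1,n}/k_1$. The last assertion of lemma 2 gives
$$\hat\gamma=\gamma\int_0^{e_n}E_n(s)\frac{ds}s+O_P(A_n)=\gamma\Big\{\int_0^1E_n(s)\frac{ds}s+1-E_n(1)\Big\}+o_P(k_1^{-1/2}).$$
So the first component of $\phi$ is $-\gamma(1+\log s)I(s\le1)$. The third is $I(s\le1)$, as in (19). The second is $1/\gamma$ times the first plus $\gamma$ times the third. □

### A.5. Proof of theorem 1

If $p=O(1/n)$, then $d_n\ge ck_1\to\infty$. Also $T_n=o(n^{\alpha/2})$, and $\alpha/2<\zeta_0$ by (d′). So condition (6) holds in that case.

Write $d=d_n$. We have $q_n\to\infty$ and
$$q_n^{-1}\big(\log d,\ d^{-\gamma}D_\gamma(d),\ d^{-\gamma}\big)\to(\gamma_+,\,-\gamma_-,\,\gamma_-^2).\tag{20}$$
Moreover $A_n\log d\to0$, and $\sum_{0\le j\le\log_2d}(j+1)2^{j\gamma}\le cd^\gamma q_n$. Lemma 2 therefore gives
$$\frac{\sigma(1/p)}{d^\gamma\sigma_n}=1+O(A_n\log d),\qquad\frac{U_1(1/p)-\mu_n}{d^\gamma\sigma_n}=d^{-\gamma}D_\gamma(d)+O(A_nq_n).$$
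Since $A(1/p)\le A_n$, proposition 1 yields
$$\frac{\theta_p-\mu_n}{d^\gamma\sigma_n}=d^{-\gamma}D_\gamma(d)+m(\gamma)+O(A_nq_n+p^\zeta).\tag{21}$$

By definition (4),
$$\frac{\hat\theta_p-\mu_n}{d^\gamma\sigma_n}=\frac{d^{-\gamma}Z_{n3}}{\sqrt{k_1}}+\Big(1+\frac{Z_{n2}}{\sqrt{k_1}}\Big)\big\{d^{-\gamma}D_{\hat\gamma}(d)+d^{\hat\gamma-\gamma}\hat m(\hat\gamma)\big\}.\tag{22}$$
Because $(\hat\gamma-\gamma)\log d\xrightarrow P0$, we have, uniformly for $1\le s\le d$,
$$s^{\hat\gamma-\gamma}=1+\{Z_{n1}+o_P(1)\}\log(s)/\sqrt{k_1}.$$
Integrating against $s^{\gamma-1}$ gives
$$d^{-\gamma}\{D_{\hat\gamma}(d)-D_\gamma(d)\}=\{Z_{n1}+o_P(1)\}q_n/\sqrt{k_1}.$$
Subtract (21) from (22), and use (14) and (20), to obtain
$$\begin{aligned}\frac{\hat\theta_p-\theta_p}{d^\gamma\sigma_n}={}&\{1+o_P(1)\}\{\hat m(\gamma)-m(\gamma)\}+O(A_nq_n+p^\zeta)\\&+\frac{q_n}{\sqrt{k_1}}\big[\{1+\gamma_+m(\gamma)\}Z_{n1}-\gamma_-Z_{n2}+\gamma_-^2Z_{n3}+o_P(1)\big].\end{aligned}\tag{23}$$

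By (c′) and condition (6), $T_n(A_nq_n+p^\zeta)\to0$. Also $d^\gamma\sigma_n\sim\sigma(1/p)$. If $r=\infty$, proposition 2 shows that the first term in (23) is $o_P(1/T_n)$, and the limit is $\Gamma$. If $r<\infty$, then $k/k_1\to0$ because $q_n\to\infty$. The joint convergence in proposition 2 then gives the result. □

### A.6. Proof of theorem 2

The lower bound on $X$ was used only for the last term of equation (8). By (e′), $X'-X$ has a finite moment of order $1/\gamma_0$. Hölder's inequality and bound (10) give
$$E_p(X'-X)\le cp^{-1+(1+\lambda)(1-\gamma_0)}=cp^{\lambda-(1+\lambda)\gamma_0}.$$
By (f′), this adds only $o(1/T_n)$ to equations (21) and (23). □

### A.7. Proof of theorem 3

Throughout this proof, $a$ and $b$ are the exponents (7) and $k=n^{2\nu/(2\nu+1)}=n^\alpha$.

*Upper bound.* The constants in lemmas 1–3, in (19) and in proposition 1 are uniform over $\mathcal F$. For the last term of equation (8), this is because (b′) with $t_0=1$ gives $X'-X\le c\sigma_0$. Since $\lambda>0$, we have $0<\kappa<\zeta_0$, so we may take $\zeta=\kappa$.

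We have $\sqrt{k_1}A_n=O(1)$, so $Z_n=O_P(1)$ uniformly. These two facts are all that the derivation of (23) used from (c′). From (d′) it used only $k\le n^\alpha$. Also $d_n$ is of order $k_1$, so $q_n/\sqrt{k_1}=O(\ell_n'n^{-\kappa_1})$. It remains to bound $\hat m(\gamma)-m(\gamma)$.

By inequality (13) on $I_n$ and lemma 1 outside $I_n$,
$$E\{|\hat m(\gamma)-m(\gamma)|;\Omega_L\}\le c\int_0^\infty\Phi(x)\frac{dx}x,\qquad\Phi(x)=x^{-\gamma}h(x)\min\{1,N(x)^{-1/2}\}.$$
At the points $k^{-1/a}$, $1$ and $k^{1/b}$, the function $\Phi$ takes the values
$$n^{-\nu(1-\gamma)/(\nu+1-\beta)},\qquad n^{-\nu/(2\nu+1)},\qquad n^{-(\gamma+\lambda)/(1+\lambda)},\tag{24}$$
the largest of which is $n^{-\kappa}$. On the four intervals determined by these points, $\Phi$ is a multiple of a power of $x$. The exponents are $1-\gamma>0$, $\overline\gamma-\gamma$, $\underline\gamma-\gamma$ and $-\gamma-\lambda<0$. The integral is therefore $O(\ell_nn^{-\kappa})$, which proves part (ii).

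For part (i) we use the two-point method (Tsybakov (2009), chapter 2). Suppose that two distributions have squared Hellinger distance $\int(\sqrt{dP_0}-\sqrt{dP_1})^2\le1/(4n)$. Then their $n$-fold products have total variation distance at most $\frac12$. Under one of the two, any estimator errs by at least half the difference between the parameter values with probability at least $\frac14$. The squared Hellinger distance is at most the $\chi^2$-divergence.

*Lower bound with $\kappa$.* Let $N_0=\max(1,2\sup_nnp)$, and let $x$ be any point with $N=N(x)\ge N_0$. Then $p\le v/2$. By lemma 3(i), $xv\le1$, $v\le1$ and $v^\nu\omega(x)=h(x)/\sqrt N$. Define
$$G_0(y)=\{1-h(x)\}(1-e^{-y/2})+h(x)(1-e^{-y/(2x)}),\qquad R_0(s,t)=tG_0(s/t).$$
We have $h(x)\le\min(1,x,x^{-\lambda})$. Hence $G_0$ is concave, $0\le G_0'\le1$, $1-G_0(y)\le cy^{-\lambda}$ and $M:=1-G_0(1)\ge e^{-1/2}-\frac12>\frac1{10}$.

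The functions $f_1(s)=s-G_0(s)$ and $f_2(t)=t\{1-G_0(1/t)\}$ increase from 0 to $M$ on $[0,1]$. Put
$$C_0(s,t)=R_0(s,t)+\max\{f_1(s)+f_2(t)-M,\,0\}.$$
Both terms are distribution functions of non-negative measures on the unit square, and their sum has uniform margins. The second term is at most $\min(s,ct^{1+\lambda})$ and vanishes for $s+t\le\frac1{10}$. Where it is non-zero, either $s\le t$ and $t>\frac1{20}$, or $s>t$ and $s>\frac1{20}$. In both cases it is at most $ct^{1+\nu}\omega(s/t)$. So $C_0$ satisfies (a′), with a constant that does not depend on $x$.

Let $\psi_1\ge0$ be a non-zero smooth function with compact support in $(\frac12,1)$. Let $\psi_2$ be smooth, with values in $[0,1]$, equal to 1 on $[0,\frac12]$ and to 0 on $[\frac34,\infty)$. For a small constant $\delta\in(0,1)$, put $\varepsilon=\delta h(x)/\sqrt N$ and
$$C_1(s,t)=C_0(s,t)+\varepsilon t\,\psi_1\{s/(xt)\}\,\psi_2(t/v).$$
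The added term vanishes outside the wedge $\mathcal W=\{xt/2<s<xt,\ t<v\}$, which lies in the open unit square. So the margins are unchanged.

On $\mathcal W$, the mixed derivative of the added term is at most $c\varepsilon/(xt)$ in absolute value. The density of $R_0$ there is $-st^{-2}G_0''(s/t)\ge ch(x)/(xt)$. Hence $C_1$ is a copula for small $\delta$, and its $\chi^2$-divergence from $C_0$ is at most
$$\frac{c\varepsilon^2}{h(x)}\iint_{\mathcal W}\frac{ds\,dt}{xt}\le\frac{c\varepsilon^2v}{h(x)}=\frac{c\delta^2}n .$$

Let $R_1=R_0+\varepsilon t\psi_1\{s/(xt)\}$. The functions $C_1-R_1$ and $C_0-R_0$ differ only where $t>v/2$ and $x/2<s/t<x$. There the difference is at most
$$c\varepsilon t=c\delta v^\nu\omega(x)\,t\le ct^{1+\nu}\omega(s/t).$$
So $C_1$ also satisfies (a′), with limit $R_1$.

Under each of the two copulas let $X=D_\gamma(1/\xi)$ and $Y=-\eta$. For large $K$ both distributions belong to $\mathcal F$, with $\sigma(t)=t^\gamma$. By identity (9) and $\psi_2(p/v)=1$, the two values of $\theta_p/\sigma(1/p)$ differ by
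$$\varepsilon\int_0^\infty\psi_1(y/x)y^{-\gamma-1}dy=c\delta\,\Phi(x).$$
The choices $x=(N_0/k)^{1/a}$, $x=1$ and $x=(k/N_0)^{1/b}$ give the three orders in (24). This proves the bound with $\kappa$. The argument did not use $\gamma>-\lambda$.

*Lower bound with $\kappa_1$.* Take $Y=X$, so that $C=R=\min$ and (a′) holds. Let $t_n=n^{1/(1-2\rho)}$ and $\varepsilon=\delta t_n^\rho$. Compare the tail quantile functions
$$D_\gamma(t)\qquad\text{and}\qquad D_\gamma(t)+\varepsilon\max\{D_\gamma(t)-D_\gamma(t_n),0\}.$$
For the second take $\sigma(t)=(1+\varepsilon)t^\gamma$. The left-hand side of (b′) then vanishes for $t\ge t_n$ and is at most $\varepsilon D_\gamma(2)\le t^\rho$ for $t<t_n$. So both distributions belong to $\mathcal F$.

The two laws of $X$ agree below $D_\gamma(t_n)$, and each exceeds this level with probability $1/t_n$. The logarithms of the excesses have densities that are translates of
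$$f(y)=e^y\{\max(1+\gamma e^y,0)\}^{-1-1/\gamma},$$
read as $\exp(y-e^y)$ if $\gamma=0$. The two translates are a distance $\log(1+\varepsilon)$ apart. For $\gamma>-\frac12$, the function $\sqrt f$ is absolutely continuous with a square integrable derivative. The squared Hellinger distance is therefore at most $c\varepsilon^2/t_n=c\delta^2/n$.

For large $n$ we have $1/p>t_n$, so the two values of $\theta_p$ differ by at least
$$\varepsilon\{D_\gamma(1/p)-D_\gamma(t_n)\}=\varepsilon p^{-\gamma}D_{-\gamma}\{1/(pt_n)\}\ge c\varepsilon p^{-\gamma}(n/t_n)^{-\gamma_-}=c\delta\,p^{-\gamma}n^{-\kappa_1}.$$
Both values of $\sigma(1/p)$ are at most $2p^{-\gamma}$. Taking $\delta$ small completes the proof. □

## References

Bücher, A., Segers, J. and Volgushev, S. (2014) When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. *Ann. Statist.*, **42**, 1598–1634.

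Cai, J.-J., Chavez-Demoulin, V. and Guillou, A. (2017) Modified marginal expected shortfall under asymptotic dependence. *Biometrika*, **104**, 243–249.

Cai, J.-J., Einmahl, J. H. J., de Haan, L. and Zhou, C. (2015) Estimation of the marginal expected shortfall: the mean when a related variable is extreme. *J. R. Statist. Soc.* B, **77**, 417–442.

Cai, J.-J. and Musta, E. (2020) Estimation of the marginal expected shortfall under asymptotic independence. *Scand. J. Statist.*, **47**, 56–83.

Daouia, A., Stupfler, G. and Usseglio-Carleve, A. (2025) Corrected inference about the extreme Expected Shortfall in the general max-domain of attraction. *Working Paper 1565*. Toulouse School of Economics.

Davison, A. C., Padoan, S. A. and Stupfler, G. (2023) Tail risk inference via expectiles in heavy-tailed time series. *J. Bus. Econ. Statist.*, **41**, 876–889.

Drees, H. and Huang, X. (1998) Best attainable rates of convergence for estimators of the stable tail dependence function. *J. Multiv. Anal.*, **64**, 25–47.

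Einmahl, J. H. J., de Haan, L. and Li, D. (2006) Weighted approximations of tail copula processes with application to testing the bivariate extreme value condition. *Ann. Statist.*, **34**, 1987–2014.

Einmahl, J. H. J., Krajina, A. and Segers, J. (2012) An M-estimator for tail dependence in arbitrary dimensions. *Ann. Statist.*, **40**, 1764–1793.

Goegebeur, Y., Guillou, A., Le Ho, N. K. and Qin, J. (2021) Conditional marginal expected shortfall. *Extremes*, **24**, 797–847.

Goegebeur, Y., Guillou, A. and Qin, J. (2024) Estimation of marginal excess moments for Weibull-type distributions. *Extremes*.

de Haan, L. and Ferreira, A. (2006) *Extreme Value Theory: an Introduction*. New York: Springer.

de Haan, L. and Sinha, A. K. (1999) Estimating the probability of a rare event. *Ann. Statist.*, **27**, 732–759.

Hall, P. and Welsh, A. H. (1984) Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.*, **12**, 1079–1084.

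Hill, B. M. (1975) A simple general approach to inference about the tail of a distribution. *Ann. Statist.*, **3**, 1163–1174.

Padoan, S. A., Rizzelli, S. and Schiavone, M. (2023) Marginal expected shortfall inference under multivariate regular variation. *Preprint* arXiv:2304.07578.

Pickands, J. (1975) Statistical inference using extreme order statistics. *Ann. Statist.*, **3**, 119–131.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. New York: Springer.
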